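# The Optimal Sample Complexity of Learning Noisy Linear Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many pairwise comparisons are needed to learn the preferences of a noisy user when nothing is known about the distribution of the answers. The user is modeled as choosing the first of two answers with probability $F(x^\top v)$. Here $x\in\mathbb R^n$ is the difference of their context vectors, $v$ is the preference vector, and the link $F$ describes the noise.

We construct an estimator whose squared Hellinger error after $k$ comparisons is $O((n+\ln(1/\delta))/k)$ with probability $1-\delta$. The bound holds for every context distribution and every preference vector, is stable under misspecification, and is optimal. It covers the Bradley–Terry model (logistic regression), the Thurstone model (probit regression) and every log-concave noise. The best earlier bound of this generality has an additional factor $\ln(k/n)$.

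We also determine exactly which noise models admit this rate. For $n\ge3$, a continuous link has minimax risk of order $n/k$ if and only if its log-odds function satisfies a truncated quasisymmetry condition.

**Keywords:** Preference Learning, Logistic Regression, Offline Feasibility Problem, Sample Complexity

# 1 | Introduction

Language models are commonly aligned by showing a person two answers and recording which one is preferred. These records are expensive, so it matters how many of them are needed.

### Preference Learning as a Feasibility Problem

Simeone [1] describes each answer by $n$ scores and each user by a linear preference vector. Every comparison cuts the space of vectors with a hyperplane, and the estimate is the normalized mean of the remaining region. His analysis assumes deterministic choices and independent Gaussian or binomial scores. He proposes, as future work, a sample complexity analysis with noisy choices and dependent scores.

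### Motivation

The distribution of the scores is produced by a language model and is unknown. The noise also varies widely, since some comparisons are obvious and others are close to a coin toss. A useful guarantee should therefore depend neither on that distribution nor on the size of the utilities.

For deterministic choices, the optimal guarantee of this kind has order $n/k$. For noisy choices, to our knowledge, the optimal order was unknown even in the Bradley–Terry model [2]. The best upper bound was $n\ln(ek/n)/k$ [3]. The same logarithm is known to be present in the worst-case likelihood ratio [4], so a sharper bound on that ratio cannot remove it.

### Goal

We want to find the distribution-free sample complexity of the standard noise models, and to decide which noise models have the same rate as the deterministic one.

### Original Contribution

We introduce a condition on the link, called *balance*, and prove two results.

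- **Balance is sufficient (Theorem 4.1).** For a balanced link, an algorithm with no tuning parameter returns a vector $\hat v$ such that, with probability $1-\delta$,
$$h^2(\eta,p_{\hat v})\le C\left(\inf_{v\in\mathbb R^n}h^2(\eta,p_v)+\frac{n+\ln(1/\delta)}{k}\right).$$
Here $\eta$ is the true choice probability, $p_v(x)=F(x^\top v)$, and $h$ is equivalent to the Hellinger distance. The joint law of contexts and choices is arbitrary. For log-concave noise, $C$ is an absolute constant.
- **Balance is necessary (Theorem 4.2).** For every other continuous link and every $n\ge3$, the minimax risk multiplied by $k$ tends to infinity.

The algorithm keeps the central step of [1], since it returns the mean of a feasibility region. The cuts are drawn at random around a preliminary estimate. Our results concern the number of samples, and the algorithm is not computationally efficient.

## 1.1. Outline

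Chapter 2 collects the tools and reviews earlier work. Chapter 3 formulates the problem. Chapter 4 presents the algorithm and proves both theorems. Chapter 5 derives consequences, and Chapter 6 lists open questions.

# 2 | Related Works

In this chapter we first recall neighboring problems and the published results that our proofs use. We then review the known guarantees for noisy comparisons.

## 2.1. Related Problems and Tools

### 2.1.1. Learning Halfspaces

Learning from deterministic comparisons is the problem of learning a halfspace. The support vector machine attains the optimal error $O((n+\ln(1/\delta))/k)$ [5]. The reason is that its solution is determined by few constraints. This principle also underlies the sampling method of Clarkson and Shor [6] and the scenario approach [7], and we use it in Lemma 3.

When labels are flipped with constant probability, Massart and Nédélec [8] show that a logarithmic factor is unavoidable. Our lower bound adapts their idea of hiding one exceptional point among many. Optimal agnostic bounds for the classification error are proved in [9], but they do not concern the estimation of choice probabilities.

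### 2.1.2. Technical Tools

We write $|K|$ for volume and $\|\cdot\|$ for the Euclidean norm. In this subsection, $C$ is an absolute constant.

**(T1) Volume inequalities.** A convex body $K\subset\mathbb R^n$ satisfies $2^n|K|\le|K-K|\le4^n|K|$ (Brunn–Minkowski and Rogers–Shephard [10]). A symmetric convex body $A$ with polar $A^\circ$ satisfies $\pi^n\le n!\,|A||A^\circ|\le(2\pi)^n$ (Kuperberg [11] and Blaschke–Santaló [10]).

**(T2) Grünbaum's inequality [12].** A halfspace that contains the mean of a convex body contains at least a fraction $1/e$ of its volume.

**(T3) Packing [13, Theorem 2.6.7].** Consider vectors $f\in\mathbb R^m$ with $|f_i|\le A_i$ for all $i$. Suppose that their subgraphs $\{(i,z):z<f_i\}$ form a class of VC dimension at most $n$. Then an $\epsilon$-separated family of them has at most $(2+\|A\|/\epsilon)^{Cn}$ members.

**(T4) Chaining [14, Theorem 8.1.6].** Let $\mathcal F\subset\mathbb R^m$ contain $0$, lie in the ball of radius $r$, and have covering numbers $N(\epsilon)$. Let $\sigma_i$ be independent uniform signs and $t\ge1$. With probability at least $1-e^{-t}$,
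$$\sup_{f\in\mathcal F}\sum_i\sigma_if_i\le C\int_0^r\sqrt{\ln N(\epsilon)}\,d\epsilon+Cr\sqrt t .$$

**(T5) Testing [15, Chapter 2].** Suppose that $N$ laws have Kullback–Leibler divergence at most $\alpha$ from a common law. Then any test among them has average error at least $1-(\alpha+\ln2)/\ln N$. For two laws at divergence $\alpha$, the two errors of any test sum to at least $e^{-\alpha}/2$.

## 2.2. State of the Art

The table lists guarantees for the logistic link, with confidence terms omitted. The number $b$ bounds $\|v\|\|x\|$.

| Work | Requirement | Error |
|---|---|---|
| Zhu, Jordan, Jiao [16] | bounded utilities | $e^{O(b)}n/k$ |
| Foster et al. [17] | bounded utilities | $n\ln(bk)/k$ |
| Mourtada, Gaïffas [18] | bounded utilities | $(n+b^2)/k$ |
| Chardon, Lerasle, Mourtada [19] | Gaussian contexts, $k\gtrsim(1+\lVert v\rVert)n$ | $n/k$ |
| Baraud, Chen [3] | none | $n\ln(ek/n)/k$ |
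| This paper | none | $n/k$ |

The first row bounds a squared parameter error, and the next three bound the logarithmic loss. These losses are stronger than the Hellinger loss of the last two rows. For Gaussian contexts, the estimation of the direction of $v$ is studied in [20].

The closest result is [3], which is based on the $\rho$-estimators of Baraud, Birgé and Sart [21]. Our pilot and selection steps follow their min–max construction with a different score. The symmetrization in Lemma 7 follows the offset method of [22].

The logarithm in [3] cannot be removed by bounding the local Hellinger entropy of the model. Indeed, take $N$ equally likely contexts $(1,i,i^2)$. For each of them there is a vector that predicts nearly $1$ there and nearly $0$ elsewhere. These $N$ models are almost equidistant, so the local entropy is unbounded already for $n=3$.

# 3 | Problem Formulation and Methods

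In this chapter we describe the data, the measure of error, and the single assumption of the upper bound.

## 3.1. Interaction Protocol

Two answers with context vectors $\mathbf c_1,\mathbf c_2\in\mathbb R^n$ are shown to the user. We record $x=\mathbf c_1-\mathbf c_2$ and a label $y\in\{0,1\}$, which equals $1$ if the first answer is chosen. The dataset consists of $k\ge3$ independent copies of $(x,y)$. Their law is arbitrary, and we write $\eta(x)=\mathbb P(y=1\mid x)$.

A *link* is a continuous, nondecreasing, nonconstant function $F:\mathbb R\to[0,1]$. It defines the model $p_v(x)=F(x^\top v)$ for $v\in\mathbb R^n$. We do not normalize $v$, because its length expresses how consistent the user is.

## 3.2. Offline Estimation Problem

For probabilities $p,p'$ we always write $q=1-p$ and $q'=1-p'$.

**Definition 1 (Distances).** *For $p,p'\in[0,1]$ and functions $\eta_1,\eta_2:\mathbb R^n\to[0,1]$, let*
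$$d(p,p')=\big|\sqrt{pq'}-\sqrt{p'q}\big|,\qquad h^2(\eta_1,\eta_2)=\mathbb E\,d^2(\eta_1(x),\eta_2(x)).$$

Write $p=\sin^2\theta$ and $p'=\sin^2\theta'$ with angles in $[0,\pi/2]$. Then $d=|\sin(\theta-\theta')|$, so $d$ and $h$ satisfy the triangle inequality. The squared Hellinger distance between the two Bernoulli laws is $1-\cos(\theta-\theta')$, which lies between $d^2/2$ and $d^2$. Moreover,
$$|p-p'|=d\,\big(\sqrt{pq'}+\sqrt{p'q}\big)=d\sin(\theta+\theta'),\qquad\text{hence}\qquad d^2\le|p-p'|\le d. \tag{3.1}$$
Let $\operatorname{logit}p=\ln(p/q)\in[-\infty,\infty]$. If $p,p'\in(0,1)$ and their logits differ by $\gamma$, then
$$d^2=4\sqrt{pqp'q'}\,\sinh^2(\gamma/4)\ge\tfrac14\sqrt{pqp'q'}\,\gamma^2. \tag{3.2}$$

**Definition 2 (Minimax Risk).** *Let $\mathcal R(F,n,k)=\inf_{\hat\eta}\sup\mathbb E\,h^2(\eta,\hat\eta)$. The infimum is over all estimators. The supremum is over all laws of $x$ and all $\eta=p_v$ with $v\in\mathbb R^n$.*

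## 3.3. Model Assumption

Let $g=\operatorname{logit}F$. For $s$ with $0<F(s)<1$ and $t\in\mathbb R$, put
$$\ell_s(t)=\min\{1,\,|g(s+t)-g(s)|\}.$$

**Assumption 1 (Balance).** *There is $M\ge1$ such that, for all such $s$ and $t$,*
$$\ell_s(t)\le M\,\ell_s(-t). \tag{3.3}$$

In words, a gain and a loss of the same utility move the log-odds by comparable amounts, unless both movements are large. Without the truncation at $1$, this is the quasisymmetry condition of Beurling and Ahlfors [23]. The Bradley–Terry link has $g(s)=s$ and $M=1$.

# 4 | Proposed Algorithm and Analysis

In this chapter we present the algorithm and examine which links are balanced. We then prove the upper and lower bounds.

## 4.1. Proposed Algorithm

The algorithm uses a score for comparing two vectors and a rule for drawing random cuts.

**The score.** With the convention $0/0=0$, let
$$a(p,p')=\frac{p'-p}{pq'+p'q},\qquad\psi(p,p';y)=\Big(y-\frac{p+p'}2\Big)\,a(p,p').$$
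Both functions are bounded by $1$ in absolute value and change sign when $p$ and $p'$ are exchanged. For $0<p<1$ we have $a(p,p')=\tanh\big((\operatorname{logit}p'-\operatorname{logit}p)/2\big)$.

We split the data into parts $\mathbb D_1,\mathbb D_2,\mathbb D_3$ of size $m=\lfloor k/3\rfloor$. The evidence in $\mathbb D_j$ for $w$ against $v$ is
$$T_j(v,w)=\sum_{(x,y)\in\mathbb D_j}\psi(p_v(x),p_w(x);y).$$

**The cuts.** Given a center $p\in[0,1]$, we draw a *mark* from the following law $Q_p$. Each mark imposes a condition on another probability $p'$.

| Mark | Density in $z\in(0,1)$ | Condition on $p'$ |
|---|---|---|
| $(+,z)$ | $\frac16(1-p/z)_+^2$ | $p'\le z$ |
| $(-,z)$ | $\frac16(1-q/z)_+^2$ | $q'\le z$ |
| $(0,z)$ | $\frac16pq$ | $\lvert\operatorname{logit}p'-\operatorname{logit}p\rvert\le\sqrt z/2$ |

The remaining mass, which is at least $1/2$, goes to an empty mark that imposes nothing.

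We call a *slab* any set $\{v:x^\top v\in I\}$, where $I$ is a closed and possibly unbounded interval. Each condition above, applied to $p'=p_v(x)$, confines $v$ to a slab.

**Algorithm 4.1 Randomized Cutting Plane Learner**

1. **Box.** Let $B$ be the least positive integer with the following property. For every $v\in\mathbb Q^n$ there is $v'\in\mathbb Q^n\cap[-B,B]^n$ such that $|p_v(x)-p_{v'}(x)|<1/m$ for all $x$ in $\mathbb D_1$. Set $W=[-B,B]^n$.
2. **Pilot.** Choose $\tilde v$ that minimizes $\sup_wT_2(v,w)$ up to an additive error $1$, where $v$ and $w$ range over $\mathbb Q^n\cap W$.
3. **Cuts.** Repeat independently for $j=1,\dots,\lceil e^m\rceil$. For each $x$ in $\mathbb D_2$, draw an independent mark with center $p_{\tilde v}(x)$. Let $\mathbf V_j$ be the intersection of $W$ with the resulting slabs, and let $v_j$ be the mean of $\mathbf V_j$.
4. **Selection.** Put $\operatorname{pen}(j)=64\ln(j+1)$. Return the candidate $\hat v=v_j$ that minimizes
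$$\Gamma(j)=\max_l\big[T_3(v_j,v_l)-\operatorname{pen}(l)\big]+\operatorname{pen}(j).$$

In line 1, $B$ exists because every subset of $[0,1]^m$ is totally bounded. Rational vectors, chosen in a fixed order, are used to ensure measurability. In line 3, the pilot satisfies every condition strictly, so $\mathbf V_j$ has positive volume.

The pilot will be accurate on the observed contexts, but we have no optimal bound for it on unseen ones. Line 3 turns it into a list in which an early entry is accurate on unseen contexts too. Line 4 then selects an entry of comparable quality.

## 4.2. Dissection of the Link

**Lemma 1 (Examples).** *The distribution function of any log-concave density is balanced with $M=e^2$. Student and Cauchy distribution functions are balanced. A link is not balanced if $F(-\infty)>0$, if $F(+\infty)<1$, or if $F$ is constant on an interval with a value in $(0,1)$.*

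*Proof.* Suppose that $g$ is differentiable where it is finite, and that $g'(s)\le Ag'(s')$ whenever $|g(s)-g(s')|\le1$. The mean value theorem gives $\ell_s(t)\le A|t|g'(s)$. It also gives $\ell_s(-t)\ge|t|g'(s)/A$, unless $\ell_s(-t)=1$. Hence (3.3) holds with $M=A^2$.

For a log-concave density, $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing. Let $s<s'$, $p=F(s)$ and $p'=F(s')$. Since $g'=F'/(F(1-F))$, we obtain
$$p/p'\le g'(s')/g'(s)\le q/q'.$$
Both $p'/p$ and $q/q'$ are at most $e^{g(s')-g(s)}$, so $A=e$ works.

For a Student law with $\nu$ degrees of freedom, $g'(s)\asymp1/(1+|s|)$ and $|g(s)|=\nu\ln(1+|s|)+O(1)$. So some $A$ works.

If $F(-\infty)>0$, fix $s_0$ with $F(s_0)>F(-\infty)$, put $t=s_0-s$, and let $s\to-\infty$. Then $\ell_s(-t)\to0$ while $\ell_s(t)$ stays bounded below. The case $F(+\infty)<1$ is symmetric. In the last case, (3.3) fails at a finite endpoint of the maximal interval of constancy. □

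From here to the end of Section 4.3 we assume (3.3). The letters $C,c$ denote positive constants that depend only on $M$ and may change from line to line.

**Lemma 2 (Growth).** *There are $L\ge1$ and $\lambda\in(0,1)$, depending only on $M$, such that the following hold whenever $0<F(s)<1$.*

*(a) If $|t'|\le2|t|$, then $|a(F(s),F(s+t'))|\le L\,|a(F(s),F(s+t))|$.*

*(b) If $|g(s+t)-g(s)|\le1$, then $|g(s+\lambda t)-g(s)|\le\frac14|g(s+t)-g(s)|$.*

*Proof.* (a) If $\ell_s(t)<1$, then $g(s+t)$ is finite and
$$\ell_s(2t)\le\ell_s(t)+\ell_{s+t}(t)\le\ell_s(t)+M\ell_{s+t}(-t)=(1+M)\ell_s(t).$$
The same bound is trivial if $\ell_s(t)=1$. By monotonicity and (3.3), $\ell_s(t')\le M(1+M)\ell_s(t)$. Since $|\tanh(\gamma/2)|$ lies between $\frac13\min\{1,|\gamma|\}$ and $\min\{1,|\gamma|\}$, we can take $L=3M(1+M)$.

(b) Apply (3.3) at the midpoint $s+t/2$. It shows that the first half of the interval carries at most a fraction $M/(M+1)$ of the increment of $g$. Iterating, we can take $\lambda=2^{-j}$, where $(M/(M+1))^j\le1/4$. □

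## 4.3. Sample Complexity

We first prove a lemma on random feasibility regions, which will be used three times. We then follow the four lines of the algorithm. Fix $\delta\in(0,1/2]$ and put
$$\tau=\inf_vh^2(\eta,p_v),\qquad D=m\tau+n+\ln(1/\delta).$$

### 4.3.1. Random Feasibility Regions

**Lemma 3 (Violation of a Typical Feasible Point).** *Let $W$ be a fixed cube and let $H_1,\dots,H_J$ be i.i.d. random slabs. Put $K=W\cap H_1\cap\dots\cap H_J$ and $R(v)=\mathbb P(v\notin H_1)$. Define*
$$\Phi=\frac1{|K|}\int_Ke^{JR(v)/2}\,dv$$
*if $|K|>0$, and $\Phi=0$ otherwise. Then $\mathbb E\,\Phi\le64^n$.*

*Proof.* If $J<8n$, then $\Phi\le e^{4n}\le64^n$. Assume $J\ge8n$.

For a convex body $K$, let $\operatorname{wid}_K(\xi)=\max_{v\in K}\xi^\top v-\min_{v\in K}\xi^\top v$. This is the norm whose unit ball is $(K-K)^\circ$. Hence
$$\Psi(K):=\int_{\mathbb R^n}e^{-\operatorname{wid}_K(\xi)}\,d\xi=n!\,|(K-K)^\circ|,$$
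and (T1) gives
$$(\pi/4)^n\le|K|\,\Psi(K)\le\pi^n. \tag{4.1}$$

Fix slabs with $|K|>0$. Let $S$ be a uniform subset of $\{1,\dots,J\}$ of size $\lfloor J/2\rfloor$, and let $K_S=W\cap\bigcap_{i\in S}H_i$. The value of a bounded, feasible linear program in $n$ variables is determined by at most $n$ of its inequalities. So for each $\xi$ there are at most $2n$ indices whose presence in $S$ ensures $\operatorname{wid}_{K_S}(\xi)=\operatorname{wid}_K(\xi)$. They are all present with probability at least
$$\prod_{j=0}^{2n-1}\frac{\lfloor J/2\rfloor-j}{J-j}\ge16^{-n}.$$
Integrating over $\xi$ gives $\mathbb E_S\Psi(K_S)\ge16^{-n}\Psi(K)$. By (4.1),
$$\frac1{|K|}\le64^n\,\mathbb E_S\frac1{|K_S|}.$$
Insert this bound in $\Phi$ and average over the slabs outside $S$. We obtain
$$\mathbb E\,\Phi\le64^n\,\mathbb E\left[\frac{\mathbb 1\{|K_S|>0\}}{|K_S|}\int_{K_S}(1-R(v))^{\lceil J/2\rceil}e^{JR(v)/2}\,dv\right]\le64^n.\qquad\square$$

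### 4.3.2. The Box

**Lemma 4 (The Box Contains a Good Vector).** *There is a nonrandom $v_0\in\mathbb Q^n$ with $h^2(\eta,p_{v_0})\le CD/m$ such that $\mathbb P(v_0\in W)\ge1-\delta$.*

*Proof.* By dominated convergence, $v\mapsto p_v$ is continuous for $h$. Choose a rational $u$ with $h^2(\eta,p_u)\le\tau+1/m$.

Consider the slabs $\{v:|p_v(x)-p_u(x)|\le1/m\}$ for $x$ in $\mathbb D_1$, and let $R$ be their violation probability. By (3.1), $h^2(p_v,p_u)\le R(v)+1/m$.

Put $\epsilon=2\ln(64^n/\delta)/m$. Let $B_0$ be the least positive integer for which $[-B_0,B_0]^n$ contains a point with $R\le\epsilon$. It exists because $R(u)=0$. A rational point $v_0$ of this cube, close enough to that point, satisfies $h^2(\eta,p_{v_0})\le CD/m$.

Suppose that $B<B_0$. By line 1, some point of the fixed cube $[-(B_0-1),B_0-1]^n$ satisfies all the slab inequalities strictly. The feasible part of this cube therefore has positive volume, and $R>\epsilon$ on all of it. Thus $\Phi\ge e^{m\epsilon/2}=64^n/\delta$. By Lemma 3 and Markov's inequality, this has probability at most $\delta$. □

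In the rest of Section 4.3 we condition on $\mathbb D_1$ and assume that $v_0\in W$. We denote the elements of $\mathbb D_2$ by $(x_i,y_i)$, and write $p_i=p_{v_0}(x_i)$, $\tilde p_i=p_{\tilde v}(x_i)$ and $\eta_i=\eta(x_i)$.

### 4.3.3. The Pilot

**Lemma 5 (Moments of the Score).** *Let $y$ be Bernoulli with mean $\eta\in[0,1]$, and let $\psi=\psi(p,p';y)$. Then*
$$\mathbb E\psi+\tfrac1{32}\mathbb E\psi^2\le-\tfrac18d^2(p,p')+10\,d^2(\eta,p).$$

*Proof.* Write $a=a(p,p')$, $d=d(p,p')$, $b=d(\eta,p)$ and $S=pq'+p'q$. Then $pq\le S$. By (3.1),
$$d^2\le(p'-p)a=Sa^2\le2d^2.$$
For angles in $[0,\pi/2]$ we have $\sin(\theta+\theta')\le\sin2\theta+|\sin(\theta'-\theta)|$. So (3.1) also gives $|\eta-p|\le b(2\sqrt{pq}+b)$, and therefore
$$|\eta-p|\,|a|\le2\sqrt2\,bd+b^2\le\tfrac14d^2+9b^2.$$
It follows that
$$\mathbb E\psi=(\eta-p)a-\tfrac12(p'-p)a\le-\tfrac14d^2+9b^2.$$

The quantity $\mathbb E|y-(p+p')/2|$ is $1$-Lipschitz in $\eta$. At $\eta=p$ it equals $pq+S/2\le3S/2$. Hence
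$$\mathbb E\psi^2\le a^2\big(\tfrac32S+|\eta-p|\big)\le4d^2+9b^2.$$
Combining the two bounds proves the claim. □

The model has unbounded local entropy, as we saw in Section 2.2. The next lemma shows that the local entropy of the scores is nevertheless $O(n)$.

**Lemma 6 (Local Entropy).** *Let $f_1,\dots,f_m:\mathbb R\to[-1,1]$ be continuous and monotone, with $f_i(0)=0$. Suppose that $|f_i(t')|\le L|f_i(t)|$ whenever $|t'|\le2|t|$. For arbitrary $x_1,\dots,x_m\in\mathbb R^n$, put $f(u)=(f_i(x_i^\top u))_{i\le m}$. Then, for $0<\epsilon\le r$, the set*
$$\{f(u):u\in\mathbb R^n,\ \|f(u)\|\le r\}$$
*has an $\epsilon$-net of size at most $(2r/\epsilon)^{Cn}$, where $C$ depends only on $L$.*

*Proof.* Changing signs, we may assume that each $f_i$ is nondecreasing. We may also assume $r^2\le m$. Let $U\subset\mathbb R^n$ be a finite set whose images $f(u)$ are $\epsilon$-separated and have norm at most $r$. It suffices to bound $\#U$. We will find one envelope of small norm that nearly contains a sizable fraction of these images.

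*Step 1: a random symmetric body.* Put $\bar f_i(t)=\max\{|f_i(t)|,|f_i(-t)|\}$ and $\rho(u)=\sum_i\bar f_i(x_i^\top u)^2$. Then $\rho(2u)\le L^2\rho(u)$ for all $u$, and $\rho(u)\le L^2r^2$ for $u\in U$.

Draw $i$ uniformly from $\{1,\dots,m\}$ and $z$ uniformly from $(0,2)$. The symmetric slab $\{u:\bar f_i(x_i^\top u)^2\le z\}$ has violation probability $R(u)=\rho(u)/(2m)\le1/2$.

Let $K$ be the intersection of $J=\lceil nm/r^2\rceil\le2nm/r^2$ independent such slabs with a centered cube containing $U$. It is a symmetric convex body. Let $w$ be a uniform point of $K$.

For $u\in U$, let $E_u$ be the event that $u\in K$ and $w\in(u+K)/2$. When $u\in K$, the set $(u+K)/2$ is contained in $K$. Hence
$$\mathbb P(E_u)=2^{-n}(1-R(u))^J\ge e^{-(2L^2+1)n}=:\alpha.$$
Lemma 3 gives $\mathbb E\exp(n\rho(w)/(4r^2))\le64^n$. So there is $C_1=C_1(L)$ such that the event $G=\{\rho(2w)\le C_1r^2\}$ fails with probability at most $\alpha/4$. In particular, $\mathbb P(G\mid E_u)\ge3/4$.

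Given $E_u$, the vector $2w-u$ has a symmetric law. For each $i$, the inequality $|x_i^\top(2w)|\ge|x_i^\top u|$ therefore has conditional probability at least $1/2$. It follows that
$$\mathbb P\big(\bar f_i(2x_i^\top w)\ge|f_i(x_i^\top u)|\ \big|\ E_u\cap G\big)\ge\tfrac14. \tag{4.2}$$

*Step 2: the envelope.* Let $\nu$ be the least integer with $(3/4)^\nu\le\epsilon^2/(32r^2)$, so that $\nu\le C\ln(2r/\epsilon)$. Take independent copies $(K_j,w_j)_{j\le\nu}$ of $(K,w)$ and set
$$A_i=\max_{j\le\nu}\bar f_i(2x_i^\top w_j).$$
Let $f^A(u)$ be the vector $f(u)$ with its $i$-th coordinate clipped to $[-A_i,A_i]$.

Fix $u\in U$. With probability at least $(3\alpha/4)^\nu$, the event $E_u\cap G$ occurs in every copy. Conditionally on this, $\|A\|^2\le\nu C_1r^2$, and by (4.2) each coordinate is clipped with probability at most $(3/4)^\nu$. The conditional mean of $\|f(u)-f^A(u)\|^2$ is thus at most $\epsilon^2/32$. By Markov's inequality,
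$$\mathbb P\Big(\|A\|^2\le\nu C_1r^2\ \text{ and }\ \|f(u)-f^A(u)\|\le\epsilon/4\Big)\ge\tfrac12(3\alpha/4)^\nu.$$
Averaging over $U$, we find one $A$ for which both inequalities hold for at least this fraction of $U$. The corresponding vectors $f^A(u)$ are $\epsilon/2$-separated.

*Step 3: counting.* Each coordinate of $f^A(u)$ is a continuous nondecreasing function of $x_i^\top u$. So the condition $z<f^A(u)_i$ has the form $x_i^\top u>b(i,z)$, with $b(i,z)\in[-\infty,\infty]$. Such subgraphs have VC dimension at most $n$. By (T3),
$$\#U\le2\Big(\frac4{3\alpha}\Big)^\nu\Big(2+\frac{2\sqrt{\nu C_1}\,r}\epsilon\Big)^{Cn}\le(2r/\epsilon)^{C'n},$$
where $C'$ depends only on $L$. □

**Lemma 7 (Accuracy on the Observed Contexts).** *With probability at least $1-3\delta$,*
$$\sum_{i\le m}d^2(p_i,\tilde p_i)\le CD.$$

*Proof.* Condition on the $x_i$, and let $I=\{i:0<p_i<1\}$. For $i\in I$ put
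$$f_i(w)=(y_i-\eta_i)\,a(p_i,p_w(x_i)),$$
which is the $i$-th term of $T_2(v_0,w)$ minus its mean. Put $f_i=0$ for $i\notin I$. We first bound
$$\Xi=\sup_w\sum_i\big(f_i(w)-\tfrac1{32}\mathbb Ef_i(w)^2\big).$$

Let $\phi(z)=z+z^2/64$. Since $\mathbb Ef_i=0$,
$$f_i-\tfrac1{32}\mathbb Ef_i^2=\phi(f_i)-\mathbb E\phi(f_i)-\tfrac1{64}\big(f_i^2+\mathbb Ef_i^2\big).$$
Introduce an independent copy of the labels, and exchange the two copies of $y_i$ according to a uniform sign $\sigma_i$. The inequalities of Jensen and Cauchy–Schwarz give, for every $\mu>0$,
$$\mathbb Ee^{\mu\Xi}\le\mathbb Ee^{2\mu Z},\qquad Z=\sup_w\sum_i\big(\sigma_i\phi(f_i(w))-\tfrac1{64}f_i(w)^2\big).$$

Now fix the labels. Each $f_i(w)$ is a function of $x_i^\top(w-v_0)$, and by Lemma 2(a) these functions satisfy the hypotheses of Lemma 6. Also, $\phi$ is $2$-Lipschitz on $[-1,1]$ and $\phi(0)=0$.

Let $t\ge1$ and $r_j=2^j\sqrt{n+t}$. By (T4) and a union bound, with probability at least $1-e^{-t}$ we have, for all $j\ge0$,
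$$\sup_{\|f(w)\|\le r_j}\sum_i\sigma_i\phi(f_i(w))\le Cr_j\big(\sqrt n+\sqrt{t+j+1}\big)\le C2^j\sqrt{j+1}\,(n+t).$$
When $j\ge1$ and $r_{j-1}<\|f(w)\|\le r_j$, the quadratic term of $Z$ subtracts at least $4^{j-1}(n+t)/64$. Hence $Z\le C(n+t)$ on this event. Integrating the tail gives $\mathbb Ee^{c\Xi}\le e^{Cn}$, so $\Xi\le CD$ with probability at least $1-\delta$.

For $i\notin I$, the definition of $\psi$ directly gives
$$\psi(p_i,p';y_i)\le\mathbb 1\{y_i\ne p_i\}-\tfrac12d^2(p_i,p'),\qquad\mathbb P(y_i\ne p_i\mid x_i)=d^2(\eta_i,p_i).$$
For $i\in I$ we use Lemma 5 and the fact that $\mathbb Ef_i^2\le\mathbb E\psi^2$. Summing, we obtain for all $w$
$$T_2(v_0,w)\le\Theta-\tfrac18\sum_id^2(p_i,p_w(x_i)), \tag{4.3}$$
where
$$\Theta=\Xi+10\sum_id^2(\eta_i,p_i)+\sum_i\mathbb 1\{i\notin I,\ y_i\ne p_i\}.$$
Without the conditioning on the $x_i$, each of these two sums has i.i.d. terms in $[0,1]$ with mean at most $h^2(\eta,p_{v_0})\le CD/m$. By Chernoff's bound, $\Theta\le CD$ with probability at least $1-3\delta$.

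Finally, (4.3) gives $\sup_wT_2(v_0,w)\le\Theta$. By the choice of $\tilde v$ and antisymmetry,
$$\Theta+1\ge T_2(\tilde v,v_0)=-T_2(v_0,\tilde v)\ge\tfrac18\sum_id^2(p_i,\tilde p_i)-\Theta.\qquad\square$$

### 4.3.4. The Cuts

The cuts of line 3 depend on the whole sample through the pilot, so Lemma 3 does not apply to them directly. We compare them with ideal cuts centered at $v_0$, which are i.i.d.

We need two definitions. The *wide condition* of a mark is its condition from the table, with $\sqrt z/2$ replaced by $\sqrt z$ for marks $(0,z)$. A mark is *compatible* with $(p,\tilde p)$ if it has positive density or mass under both $Q_p$ and $Q_{\tilde p}$ and, when it has the form $(0,z)$,
$$|\operatorname{logit}p-\operatorname{logit}\tilde p|\le\sqrt z/4.$$

**Lemma 8 (Properties of the Marks).** *Let $p,p',\tilde p\in[0,1]$.*

*(a) Under $Q_p$, the value $p'$ violates the wide condition centered at $p$ with probability at least $d^2(p,p')/48$.*

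*(b) The integral of $\sqrt{dQ_p\,dQ_{\tilde p}}$ over the compatible marks is at least $\exp(-28\,d^2(p,\tilde p))$.*

*Proof.* (a) By symmetry, assume $p'>p$. If $p'\ge4p$, the marks $(+,z)$ with $p'/2<z<p'$ are violated. Their mass is at least $p'/48\ge d^2/48$.

If $p'<4p$, then $0<p<1$ and $pq'+p'q\le5pq$. Let $\gamma$ be the difference of the logits. As in Lemma 5,
$$d^2\le(pq'+p'q)\,a^2\le5pq\min\{1,\gamma^2\}.$$
The violated marks $(0,z)$ have mass $\frac16pq\min\{1,\gamma^2\}\ge d^2/30$.

(b) Write $d=d(p,\tilde p)$, and assume $p<\tilde p$, the case of equality being trivial. Splitting the integral at $z=\tilde p$ and using (3.1),
$$\int_0^1\big((1-p/z)_+-(1-\tilde p/z)_+\big)^2dz\le\frac{2(\tilde p-p)^2}{\tilde p}\le8d^2.$$
The same bound holds for the marks $(-,z)$. For the marks $(0,z)$, the angle representation gives $|\sqrt{pq}-\sqrt{\tilde p\tilde q}|\le d$. So the nonempty marks contribute at most $17d^2/6\le3d^2$ to $\int(\sqrt{dQ_p}-\sqrt{dQ_{\tilde p}})^2$.

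Let $\mu,\tilde\mu\le1/2$ be the total masses of the nonempty marks. The empty mark contributes
$$\big(\sqrt{1-\mu}-\sqrt{1-\tilde\mu}\big)^2\le\big(\sqrt\mu-\sqrt{\tilde\mu}\big)^2\le3d^2,$$
where the last step is the triangle inequality in $L^2$. Hence $\int\sqrt{dQ_p\,dQ_{\tilde p}}\ge1-3d^2$.

Incompatible marks contribute to this integral only if $p,\tilde p\in(0,1)$. In that case let $\gamma$ be the difference of their logits. By (3.2), the contribution is at most
$$\tfrac16\sqrt{pq\tilde p\tilde q}\cdot16\gamma^2\le11d^2.$$
The compatible marks therefore contribute at least $1-14d^2$. They also contribute at least $1/2$, because of the empty mark. Finally, $\max\{1-14d^2,1/2\}\ge e^{-28d^2}$. □

**Lemma 9 (Accuracy on Unseen Contexts).** *With probability at least $1-4\delta$ over $\mathbb D_2$, each candidate satisfies*
$$\mathbb P\big(h^2(\eta,p_{v_j})\le CD/m\ \big|\ \mathbb D_2\big)\ge e^{-CD}.$$

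*Proof.* For a vector of marks $\omega=(\omega_1,\dots,\omega_m)$, let $\mathbf V(\omega)$ be the region of line 3. Let $K(\omega)$ be the part of $W$ that satisfies the wide conditions centered at the $p_i$. Put $Q=\bigotimes_iQ_{p_i}$ and $\tilde Q=\bigotimes_iQ_{\tilde p_i}$. The algorithm draws $\omega$ from $\tilde Q$.

*Step 1: the ideal region.* When the $x_i$ are random and $\omega\sim Q$, the slabs defining $K$ are i.i.d. By Lemma 8(a), their violation probability satisfies
$$R(v)\ge h^2(p_{v_0},p_v)/48. \tag{4.4}$$
The point $v_0\in W$ satisfies their conditions strictly, so $|K|>0$.

Define $\Phi(\omega)$ as in Lemma 3, with $J=m$. By Markov's inequality, $\mathbb E_Q\Phi\le64^n/\delta$ with probability at least $1-\delta$ over the $x_i$. Fix $\mathbb D_2$ for which both this bound and the conclusion of Lemma 7 hold.

*Step 2: change of measure.* Let $\mathcal A$ be the set of $\omega$ such that every $\omega_i$ is compatible with $(p_i,\tilde p_i)$. By Lemmas 7 and 8(b),
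$$\beta:=\int_{\mathcal A}\sqrt{dQ\,d\tilde Q}\ge\exp\Big(-28\sum_id^2(p_i,\tilde p_i)\Big)\ge e^{-CD}.$$
Let $G=\{\Phi\le4\cdot64^n/(\delta\beta^2)\}$, so that $Q(G^c)\le\beta^2/4$. The Cauchy–Schwarz inequality gives
$$\beta\le\sqrt{\tilde Q(\mathcal A\cap G)}+\sqrt{Q(G^c)}.$$
Thus $\tilde Q(\mathcal A\cap G)\ge\beta^2/4\ge e^{-CD}$. It remains to show that every $\omega\in\mathcal A\cap G$ produces an accurate candidate.

*Step 3: comparison of the regions.* For $\omega\in\mathcal A$ we claim that
$$v_0+\lambda(K-v_0)\subset\mathbf V\subset K. \tag{4.5}$$
The cube and the slabs of the marks $(\pm,z)$ are the same for both regions. They are convex and contain $v_0$, so they respect both inclusions.

Consider a mark $(0,z)$ at $x_i$. By compatibility, the logits of the two centers differ by at most $\sqrt z/4$. A logit within $\sqrt z/2$ of $\operatorname{logit}\tilde p_i$ is thus within $\sqrt z$ of $\operatorname{logit}p_i$. This gives the second inclusion.

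For the first, let $v\in K$. By Lemma 2(b), the logit predicted by $v_0+\lambda(v-v_0)$ at $x_i$ is within $\sqrt z/4$ of $\operatorname{logit}p_i$. It is therefore within $\sqrt z/2$ of $\operatorname{logit}\tilde p_i$, which proves (4.5).

*Step 4: the mean.* By (4.5), $|\mathbf V|\ge\lambda^n|K|$. For $\omega\in\mathcal A\cap G$, Jensen's inequality gives
$$\frac1{|\mathbf V|}\int_{\mathbf V}R(v)\,dv\le\frac2m\ln\big(\lambda^{-n}\Phi\big)\le\frac{CD}m.$$
By (T2), a slab that misses the mean $\bar v$ of $\mathbf V$ misses at least a fraction $1/e$ of $\mathbf V$. Averaging over a fresh ideal slab shows that $R(\bar v)$ is at most $e$ times the left-hand side. Now (4.4), Lemma 4 and the triangle inequality give $h^2(\eta,p_{\bar v})\le CD/m$. □

### 4.3.5. The Selection

**Theorem 4.1 (Distribution-Free Sample Complexity).** *Let $F$ be balanced with constant $M$. For every $n\ge1$, $k\ge3$, $\delta\in(0,1/2]$ and every law of $(x,y)$, the output of Algorithm 4.1 satisfies, with probability at least $1-\delta$,*
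$$h^2(\eta,p_{\hat v})\le C\left(\inf_{v\in\mathbb R^n}h^2(\eta,p_v)+\frac{n+\ln(1/\delta)}k\right). \tag{4.6}$$
*The constant $C$ depends only on $M$.*

*Proof.* Work on the events of Lemmas 4 and 9. Given the data, the candidates are independent, and each is accurate with probability at least $e^{-CD}$. Hence there is $C_2=C_2(M)$ such that $\lceil e^{C_2D}\rceil$ trials contain an accurate one with probability at least $1-\delta$.

If $C_2D>m$, then (4.6) is trivial because $h^2\le1$. Otherwise, with that probability, the list contains an index $j$ such that
$$h^2(\eta,p_{v_j})\le CD/m,\qquad\operatorname{pen}(j)\le CD.$$

Condition on the list, which is independent of $\mathbb D_3$. Lemma 5 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$ give, for every $l$,
$$\mathbb E\exp\Big(\tfrac1{32}T_3(v_j,v_l)\Big)\le\exp\Big(\tfrac m{32}\big[10h^2(\eta,p_{v_j})-\tfrac18h^2(p_{v_j},p_{v_l})\big]\Big).$$
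Put $\Theta'=10mh^2(\eta,p_{v_j})+32\ln(1/\delta)\le CD$. Since $\sum_le^{-\operatorname{pen}(l)/32}<1$, with probability at least $1-\delta$ we have, for all $l$,
$$T_3(v_j,v_l)\le\Theta'+\operatorname{pen}(l)-\tfrac m8h^2(p_{v_j},p_{v_l}).$$
In particular, $\Gamma(j)\le\Theta'+\operatorname{pen}(j)$. For the selected index $l$, antisymmetry gives
$$\Gamma(l)\ge-T_3(v_j,v_l)-\operatorname{pen}(j)+\operatorname{pen}(l)\ge\tfrac m8h^2(p_{v_j},p_{\hat v})-\Theta'-\operatorname{pen}(j).$$
Since $\Gamma(l)\le\Gamma(j)$, we get $h^2(p_{v_j},p_{\hat v})\le CD/m$, and so $h^2(\eta,p_{\hat v})\le CD/m$.

The total failure probability is at most $7\delta$. Replacing $\delta$ by $\delta/7$ completes the proof. □

## 4.4. Lower Bounds

We first show that an unbalanced link has a long, nearly flat stretch next to a short rise.

**Lemma 10 (Plateaus).** *Suppose that $F$ is not balanced. For every integer $N\ge2$ there are $s,t$ with $0<F(s)<1$ such that*
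$$\gamma:=|g(s+t)-g(s)|\in(0,1],\qquad|g(s-N^2t)-g(s)|\le\gamma/N.$$

*Proof.* Suppose that $\ell_s(t)\le N|g(s-N^2t)-g(s)|$ for all admissible $s$ and all $t$. We show that $F$ is then balanced with $M=(N+1)^{N^2}$.

Fix $s,t$ and put $b=\ell_s(-t)$. We may assume $Mb<1$. Let $s_j=s+jt/N^2$ and $G_j=|g(s_j)-g(s-t)|$, so that $G_0=b$.

Suppose that $G_j\le(N+1)^jb$ for some $j<N^2$. Then $g(s_j)$ is finite. Since $s_j-t$ lies between $s-t$ and $s_j$, our supposition gives $\ell_{s_j}(t/N^2)\le NG_j<1$. Hence $G_{j+1}\le(N+1)G_j$. By induction, $\ell_s(t)\le G_{N^2}\le Mb$, so $F$ is balanced.

This contradiction yields $s,t$ with $\ell_s(t)>N|g(s-N^2t)-g(s)|$. If $|g(s+t)-g(s)|>1$, we decrease $|t|$ until this increment equals $1$, which preserves the inequality. □

**Theorem 4.2 (Characterization of the Noise Models).** *Let $F$ be a link.*

*(a) If $F$ is balanced, then $c_F\,n/k\le\mathcal R(F,n,k)\le C_F\,n/k$ for all $k\ge\max\{n,3\}$. The term $\ln(1/\delta)/k$ in (4.6) is also necessary.*

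*(b) If $F$ is not balanced and $n\ge3$, then $k\,\mathcal R(F,n,k)\to\infty$ as $k\to\infty$.*

*Proof.* Let $p=F(s)\in(0,1)$ and $\kappa=pq$. Let $p',p''$ have logits $g(s)+\gamma'$ and $g(s)+\gamma''$, with $|\gamma'|,|\gamma''|\le1$. On this range of logits, the Bernoulli variance stays within a factor $e$ of $\kappa$. Using (3.2), we get
$$\mathrm{KL}(p'\,\|\,p)\le\frac{(p'-p)^2}\kappa\le8\kappa\gamma'^2,\qquad d^2(p',p'')\ge\frac{\kappa(\gamma'-\gamma'')^2}{11}. \tag{4.7}$$

(a) The algorithm does not depend on $\delta$, so integrating (4.6) gives the upper bound.

For the lower bound, choose $s$ and $\gamma_0\in(0,1]$ such that $g$ takes every value in $[g(s),g(s)+\gamma_0]$. Let $x$ be uniform on the standard basis. Give each basis vector, independently and uniformly, the logit $g(s)$ or $g(s)+\gamma$, where $\gamma=\gamma_0\sqrt{n/k}$.

By (4.7), changing one coordinate changes the law of the dataset by a divergence of at most $2$. By (T5), each coordinate is misidentified with probability at least $e^{-2}/4$. If we identify it by the value nearest to $\hat\eta$ in the distance $d$, each mistake adds at least $\kappa\gamma^2/(44n)$ to $h^2$. Summing gives $\mathcal R\ge c_Fn/k$.

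For the confidence term, let $\delta<1/4$ and $k\ge\ln(1/\delta)$. Use a single context and the same two logits, with $\gamma^2=\gamma_0^2\ln(1/(4\delta))/(2k)$. The divergence is at most $\ln(1/(4\delta))$. By (T5), under one of the two laws, $h^2\ge\kappa\gamma^2/44$ with probability at least $\delta$.

(b) Fix $N\ge16$ and take $s,t,\gamma$ from Lemma 10. Put mass
$$\mu=\frac{\ln N}{64k\kappa\gamma^2}$$
on each context $x_i=(1,i,i^2,0,\dots,0)$ for $i=1,\dots,N$, and the remaining mass on $0$. This is possible for all large $k$. For $j=1,\dots,N$, choose $w_j$ such that
$$x_i^\top w_j=s+t-t(i-j)^2.$$
The utility is $s+t$ at $x_j$, and it lies between $s-N^2t$ and $s$ at every other $x_i$.

Compare $w_j$ with the model that has utility $s$ at every $x_i$. By (4.7), the divergence between the laws of the datasets is at most
$$8k\mu\kappa\big(\gamma^2+N(\gamma/N)^2\big)\le\tfrac14\ln N.$$
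For $j\ne l$, the logits of $w_j$ and $w_l$ at $x_j$ differ by at least $\gamma$. Hence $h^2(p_{w_j},p_{w_l})\ge\mu\kappa\gamma^2/11$.

By (T5), the model nearest to $\hat\eta$ is the wrong one with average probability at least $1/2$. Therefore
$$\mathcal R(F,n,k)\ge\frac{\mu\kappa\gamma^2}{88}\ge\frac{\ln N}{6000\,k}$$
for all large $k$. Since $N$ is arbitrary, the claim follows. □

# 5 | Consequences

In this chapter we return to the task of suggesting an answer, and then to the selection of features. The link is assumed to be balanced.

## 5.1. Suggesting the Preferred Answer

Suppose that we suggest the first answer when $p_{\hat v}(x)\ge1/2$. Let $\operatorname{err}(\hat v)$ be the probability that the user chooses the other one. The least possible value is $\operatorname{err}^*=\mathbb E\min\{\eta,1-\eta\}$.

**Corollary 1 (Error of the Suggestions).** *Suppose that $\inf_vh^2(\eta,p_v)=0$, and put $\epsilon=(n+\ln(1/\delta))/k$. With probability at least $1-\delta$,*
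$$\operatorname{err}(\hat v)\le\operatorname{err}^*+C\big(\sqrt{\operatorname{err}^*\epsilon}+\epsilon\big).$$

*Proof.* Let $\mu=\min\{\eta,1-\eta\}$ and $d=d(\eta,p_{\hat v})$. A suboptimal suggestion costs $1-2\mu$. It occurs only when $|\eta-1/2|\le|\eta-p_{\hat v}|$, so (3.1) gives $1-2\mu\le2d$. In that case,
$$1-2\mu=(1-2\mu)^2+2\mu(1-2\mu)\le4d^2+4\mu d.$$
Take expectations, and apply the Cauchy–Schwarz inequality and Theorem 4.1. □

This includes the setting of [1]. Suppose that choices are determined by a unit vector $v^*$ and that ties have probability zero. For the logistic link, $p_{tv^*}\to\eta$ as $t\to\infty$. So the same algorithm has error $O((n+\ln(1/\delta))/k)$, whatever the dependence among the scores.

For centered isotropic Gaussian $x$, this error equals the angle between $\hat v$ and $v^*$ divided by $\pi$. The direction of $v^*$ is thus recovered to accuracy $\epsilon$ from $O((n+\ln(1/\delta))/\epsilon)$ comparisons. Long's lower bound [24] shows that linear growth in $n$ is necessary here. In particular, the sublinear dependence on $n$ stated in [1, Theorem 4.2] cannot hold in general.

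## 5.2. Feature Selection

**Corollary 2 (Few Relevant Scores).** *For $1\le s\le n$, there is an estimator with at most $s$ nonzero coordinates such that, with probability at least $1-\delta$,*
$$h^2(\eta,p_{\hat v})\le C\left(\inf_{\|v\|_0\le s}h^2(\eta,p_v)+\frac{s\ln(en/s)+\ln(1/\delta)}k\right).$$

*Proof.* Run lines 1–3 on each set of $s$ coordinates, interleave the lists, and run line 4 on the result. Only the list of the best set has to contain an accurate candidate. Interleaving multiplies its index by at most $\binom ns$, which adds at most $64s\ln(en/s)$ to its penalty. The proof of Theorem 4.1 is otherwise unchanged. □

# 6 | Conclusions

We determined the distribution-free sample complexity of learning linear preferences, in Hellinger distance, for every balanced link. Under Bradley–Terry, Thurstone or any log-concave noise, the rate has the same order as for deterministic choices. It requires no independence among the scores and no bound on the utilities.

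Balance is also necessary in dimension at least three. For example, the rate $n/k$ is impossible for a user who answers at random with a fixed positive probability, or who is indifferent over a whole interval of utilities.

## 6.1. Future Works

The main limitation is computational, since the pilot solves a nonconvex problem and the list of candidates is exponentially long. We do not know whether the optimal rate can be attained in polynomial time when the model is correct. We also made no attempt to optimize the constants.

For unbalanced links, it remains to find the exact growth of $k\,\mathcal R(F,n,k)$ in terms of $F$. A further direction is feedback that ranks more than two answers.

# Bibliography

[1] M. Simeone. *A Theory-Driven Approach to Large Language Models Alignment with Human Feedback.* Master's thesis, Politecnico di Milano, 2023–24.

[2] R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs I. *Biometrika*, 39, 1952.

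[3] Y. Baraud and J. Chen. Robust estimation of a regression function in exponential families. *Journal of Statistical Planning and Inference*, 233, 2024.

[4] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.

[5] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[6] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[7] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[8] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34, 2006.

[9] M. E. Mathiasen, J. Qian, and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

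[10] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory.* Cambridge University Press, second edition, 2014.

[11] G. Kuperberg. From the Mahler conjecture to Gauss linking integrals. *Geometric and Functional Analysis*, 18, 2008.

[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

[13] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[14] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[16] B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. In *ICML*, 2023.

[17] D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. In *COLT*, 2018.

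[18] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, 23, 2022.

[19] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

[20] D. Hsu and A. Mazumdar. On the sample complexity of parameter estimation in logistic regression with normal design. In *COLT*, 2024.

[21] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 207, 2017.

[22] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

[23] A. Beurling and L. Ahlfors. The boundary correspondence under quasiconformal mappings. *Acta Mathematica*, 96, 1956.

[24] P. M. Long. On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Transactions on Neural Networks*, 6, 1995.
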